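\documentclass[mlabstract]{jmlr}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\nrm}[1]{\left\|#1\right\|}

\theorembodyfont{\upshape}
\theoremheaderfont{\scshape}
\theorempostheader{:}
\theoremsep{\newline}

\jmlrvolume{}
\firstpageno{1}
\jmlryear{2027}
\title{The Cosine Schedule is Fisher-Rao-Optimal by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang and Syed that the cosine schedule is Fisher-Rao-optimal for masked discrete diffusion.
When the probability of keeping a token is written as $\cos^2\theta$, the binomial theorem shows that the Hellinger distance between two marginals depends only on the difference of their angles.
The path therefore has constant speed in $\theta$, which is the theorem.
\end{abstract}
\begin{keywords}
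Masked Diffusion, Fisher-Rao Metric, Bhattacharyya Coefficient.
\end{keywords}

\section{Introduction}

A masked diffusion model \citep{austin2021,shi2024,sahoo2024} produces a sequence of tokens by undoing a process that hides them at random.
A sampler visits only finitely many times along this process, so one has to decide where to put them.

One principle, used for parallel tempering \citep{syed2022} and continuous diffusion \citep{williams2024}, is to give the path of marginals a metric and move along it at constant speed.
\citet{zhang2025} proved that for masked diffusion with the Fisher-Rao metric, this principle selects the cosine schedule of \citet{nichol2021}.
They compute the Fisher score, obtain the metric from a binomial variance, evaluate the arc-length integral, and invert it using a general formula for geodesics.

In this note, we replace those four steps by one identity.
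For sequences of length $N$ and any data distribution, the marginals $q_s,q_t$ at which tokens survive with probabilities $\cos^2a$ and $\cos^2b$, where $a,b\in[0,\pi/2]$, satisfy
\[
    \sum_x\sqrt{q_s(x)q_t(x)}=(\cos a\cos b+\sin a\sin b)^N=\cos^N(a-b).
\]
Shifting both angles leaves the right-hand side unchanged, and the full theorem follows from this symmetry.

\section{Background}

\paragraph{Masked discrete diffusion}
We work in the setting of \citet{zhang2025}.
States are sequences in $\{0,\ldots,m\}^N$, the symbol $m$ being the mask, and the data $x_0$ has an arbitrary distribution $q_0$ on sequences without masks\footnote{They also use this convention, in taking the number of masks at time $t$ to be binomial with $N$ trials.}.
To form $x_t$, each token of $x_0$ is independently kept with probability
\[
    \alpha_t=e^{-F(t)},\qquad F(t)=\int_0^t\beta(s)\,ds,
\]
and is otherwise replaced by $m$.
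The rate $\beta$ is positive and continuous on $[0,1)$.
We allow $F(1)=\infty$, that is, $\alpha_1=0$.
The law of $x_t$ is denoted by $q_t$.

\paragraph{Information geometry}
Regard $\sqrt{q_t}$ as a Euclidean unit vector with one coordinate for each state.
For $0<t<1$ the support of $q_t$ is fixed, and the Fisher-Rao metric on $\M=\{q_t\}$ is the following sum over that support:
\[
    I(t)=\sum_x q_t(x)\br{\partial_t\log q_t(x)}^2=4\nrm{\partial_t\sqrt{q_t}}^2.
\]
The second form is the chain rule $2\,\partial_t\sqrt{q_t}=\sqrt{q_t}\,\partial_t\log q_t$.
We call $\|\sqrt p-\sqrt q\|$ the Hellinger distance between $p$ and $q$; the inner product $\langle\sqrt p,\sqrt q\rangle$ is the coefficient of \citet{bhattacharyya1946}.

\paragraph{Optimal schedules}
A \emph{generator} is an increasing bijection $\varphi$ of $[0,1]$ that is differentiable on $(0,1)$.
It defines the $T$-step schedule $t_i=\varphi(i/T)$, and it traverses $\M$ with speed
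\begin{equation}\label{eq:speed}
    v_\varphi(r)=\sqrt{I(\varphi(r))}\,\dot\varphi(r)=2\nrm{\frac{d}{dr}\sqrt{q_{\varphi(r)}}},\qquad 0<r<1.
\end{equation}
As in \citet{zhang2025}, a generator and its schedules are called \emph{optimal} if it is a geodesic of $\M$.
Since $\M$ is a curve, this means that $v_\varphi$ is constant.
One may instead ask that $\varphi$ minimise the energy $E(\varphi)=\int_0^1v_\varphi(r)^2\,dr$, and we treat both formulations.

\paragraph{Intuition behind the proof}
On a circle or a helix, the length of a chord depends only on the angle turned between its ends.
This tells us that turning at a constant rate gives constant speed, before we have measured any arc.
The curve $\sqrt{q_t}$ has the same property in the angle $\arccos\sqrt{\alpha_t}$: it is a piece of a screw line in the sense of \citet{vonneumann1941}.

\section{Main Result}

The following is the main theorem of \citet{zhang2025}\footnote{Their statement prints $N$ for the number of steps in two places; their proof and corollary have $T$, as here.}.
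Our proof is in Appendix~\ref{proof:main}.

\begin{theorem}\label{thm:main}
    Let $\Theta=\frac{\pi}{2}-\arcsin\sqrt{\alpha_1}$.
    Exactly one generator has constant Fisher-Rao speed, and it is also the unique minimiser of the energy.
    For every $T$, its schedule $\mathcal{T}^*=\{t_i^*\}_{i=0}^T$ is given by
    \[
        \alpha_{t_i^*}=\cos^2\br{\frac{i}{T}\,\Theta},\qquad t_i^*=F^{-1}\br{-\log\alpha_{t_i^*}}.
    \]
    In particular, $\alpha_1=0$ gives the cosine schedule $\alpha_{t_i^*}=\cos^2\br{\frac{i\pi}{2T}}$.
\end{theorem}

Because the proof finds the exact distance between any two marginals, it also gives a statement about steps of finite size (Appendix~\ref{proof:finite}).

\begin{corollary}\label{cor:finite}
    Among all schedules $0=t_0<\dots<t_T=1$, the schedule $\mathcal{T}^*$ uniquely minimises the largest Hellinger distance between consecutive marginals.
\end{corollary}

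The closest earlier arguments use great circles.
\citet[Section~4.2]{shaul2025} minimise a kinetic energy by joining two square-root vectors along a great circle, which for one masked token gives the cosine schedule; see also \citet{yang2026}.
\citet{jo2025} relate the conditional path of each token to such a circle.
Building on this, \citet{chen2025} show that when masking is complete the schedule minimises a sum of token-wise conditional energies, which they prove proportional to two kinetic energies.
The great-circle argument does not apply directly to the joint marginals once $N\ge2$.
Indeed, for $\alpha_1=0$ our proof shows that the curve $\sqrt{q_t}$ has length $\sqrt N\pi/2$, whereas the great-circle arc between its ends has length $\pi/2$.
What survives for all $N$ is the circle's symmetry under shifts, and using it spares us any reduction to a single token or a single data point.

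The ingredients are known.
The square-root map goes back to \citet{bhattacharyya1946}, and the angle is the classical variance-stabilising coordinate for the binomial distribution \citep[see][]{anscombe1948}.
The product formula for $q_t$, from which we start, appears in \citet{ou2025} and is also the first step of \citet{zhang2025}.
When $q_0$ is a point mass, our identity is the familiar overlap of two $N$-fold tensor powers, as for spin coherent states \citep{radcliffe1971}.
Our contribution is to observe that it holds for every $q_0$ and that it proves the theorem.

\section{Conclusion}

The Fisher-Rao optimality of the cosine schedule comes down to the binomial theorem and the formula for $\cos(a-b)$.
The data distribution drops out because, within each pattern of masks, it contributes weights that sum to one.
Like the original theorem, our argument concerns the exact marginals only.
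The error caused by unmasking several tokens independently does depend on the data; for schedules adapted to it, see \citet{lavenant2025} and \citet{chen2026}.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

\begin{proof}
Write $\alpha_t=\cos^2\theta_t$, where $\theta_t=\arccos\sqrt{\alpha_t}$ increases from $0$ to $\Theta$.
For a state $x$ whose set of unmasked positions is $S$, let $w(x)$ be the probability that the data agrees with $x$ on $S$.
We have $x_t=x$ exactly when the data agrees with $x$ on $S$ and the set of kept positions is $S$.
Hence $\sqrt{q_t}=\psi(\theta_t)$, where $\psi$ is the smooth curve with coordinates
\[
    \psi_x(a)=\sqrt{w(x)}\,(\cos a)^{|S|}(\sin a)^{N-|S|}.
\]
For fixed $S$, the weights $w(x)$ are the law of the data restricted to $S$, so they sum to one.
The binomial theorem now gives
\begin{equation}\label{eq:overlap}
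    \langle\psi(a),\psi(b)\rangle
    =\sum_{S\subseteq\{1,\ldots,N\}}(\cos a\cos b)^{|S|}(\sin a\sin b)^{N-|S|}
    =\cos^N(a-b).
\end{equation}
Thus $\|\psi(a+h)-\psi(a)\|^2=2-2\cos^Nh=Nh^2+O(h^4)$, and so $\|\psi'(a)\|=\sqrt N$ for every $a$.

By \eqref{eq:speed}, a generator $\varphi$ therefore has speed $2\sqrt N\,\dot u$, where $u(r)=\theta_{\varphi(r)}$ runs from $0$ to $\Theta$.
This is constant if and only if $u(r)=r\Theta$, that is,
\[
    \alpha_{\varphi(r)}=\cos^2(r\Theta),\quad\text{or equivalently}\quad\varphi(r)=F^{-1}\br{-\log\cos^2(r\Theta)}.
\]
The last formula defines a generator because $F'=\beta>0$, and $r=i/T$ gives the stated schedule.

For the energy formulation, $\int_0^1\dot u=\Theta$ gives\footnote{Continuity of $\dot u$ is not needed. A function differentiable at every point of a compact interval, with integrable derivative, is an indefinite integral of that derivative \citep[Theorem~7.21]{rudin1987}. This applies to the monotone function $u$ on compact subintervals of $(0,1)$, and $u$ is continuous at $0$ and $1$.}
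\[
    E(\varphi)=4N\int_0^1\dot u^2=4N\Theta^2+4N\int_0^1(\dot u-\Theta)^2,
\]
which is least exactly when $u(r)=r\Theta$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:finite}}\label{proof:finite}

\begin{proof}
Let $h_i=\theta_{t_i}-\theta_{t_{i-1}}\in(0,\pi/2]$.
By \eqref{eq:overlap}, the squared Hellinger distance across step $i$ is $2-2\cos^Nh_i$, which is strictly increasing in $h_i$.
The $h_i$ sum to $\Theta$, so the largest is at least $\Theta/T$.
Equality holds exactly when all of them equal $\Theta/T$, which is the schedule $\mathcal{T}^*$.
\end{proof}

\end{document}
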